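# Online Learning with Many Secondary Losses: Optimal Rates, Every Interval, and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner combines $K$ experts for $T$ rounds. It wants low regret on a primary loss while keeping each of $m$ secondary losses close to a threshold $cT$. Suppose that no expert exceeds the rate $c$ by more than $O(T^\alpha)$ on any interval. The algorithm of Blum and Shao (2020) then has regret and excess secondary loss $O(\sqrt{T^{1+\alpha}\log K})$, for every $m$. We give an algorithm with the optimal regret $O(\sqrt{T\log K})$ and excess

$$O\Big(\sqrt{\log K\,\log T\,\min\{T+T^{2\alpha}\log(mT),\ T^{1+\alpha}\}}\Big).$$

We prove a matching lower bound for every $m$, under a mild bound on $K$. For $\alpha<1/2$, protecting $\exp(T^{1-2\alpha})$ secondary losses therefore costs only a constant factor more than protecting one. The algorithm knows neither $c$ nor $\alpha$, and it controls the excess on every interval on which the experts behave well. With bandit feedback and polynomially many secondary losses, we show that the optimal rate is $\sqrt{KT}+T^\alpha$ up to logarithmic factors.

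## 1 Introduction

The decisions of an online learner are often scored by more than one party. A lender choosing among credit rules minimizes its own cost, whereas applicants care about wrongful refusals. Blum and Shao (2020) modelled this by giving each expert a primary and a secondary loss. They assumed that no expert's secondary loss exceeds a rate $c$ by more than $\delta T^\alpha$ on any interval, and showed that some such assumption is needed. Their main theorem (Theorem 4 there) bounds both the primary regret and the excess of the secondary loss over $cT$ by $O(\sqrt{T^{1+\alpha}\log K})$. Their lower bound is $\Omega(\max\{T^\alpha,\sqrt T\})$.

Their algorithm switches rarely and never reads the secondary loss, so it protects any number of secondary losses at once. This is valuable because applicants are not a single party. Each subgroup has its own loss, and there are exponentially many subgroups defined by combinations of attributes. An algorithm that reads the secondary losses in order to do better may have to pay for their number. We ask:

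> *What is the exact price of protecting $m$ secondary losses?*

Two further questions matter in the lending example.

1. Can the learner pay this price without knowing $c$, $\delta$ or $\alpha$, even if the experts behave well only part of the time?
2. What if the learner sees only the losses of the expert it follows?

### 1.1 Contributions

**The optimal rate for every number of secondary losses.** Define

$$W^*=\sqrt{\log K\,\log T\,\min\{T+T^{2\alpha}\log(mT),\ T^{1+\alpha}\}}.$$

We achieve regret $O(\sqrt{T\log K})$ and excess $O(W^*)$ on all secondary losses (Theorem 2). Excess $\Omega(W^*)$ is necessary even if the regret may be larger by a small power of $T$ (Theorem 1). The table shows the three regimes for fixed $K$, omitting factors of $\log T$.

| | number of secondary losses | regret | excess |
|---|---|---|---|
| Blum and Shao | any | $T^{(1+\alpha)/2}$ | $T^{(1+\alpha)/2}$ |
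| this paper | $\log(2m)\le T^{1-2\alpha}$ | $\sqrt T$ | $\sqrt T$ |
| this paper | $T^{1-2\alpha}\le\log(2m)\le T^{1-\alpha}$ | $\sqrt T$ | $T^\alpha\sqrt{\log(2m)}$ |
| this paper | $\log(2m)\ge T^{1-\alpha}$ | $\sqrt T$ | $T^{(1+\alpha)/2}$ |

The case $m=1$ closes the gap in Blum and Shao's bounds. In the last regime their algorithm turns out to be optimal for the larger of the two quantities. Ours lowers the regret there at the cost of a factor $\sqrt{\log T}$ in the excess, and this cost is unavoidable.

**Every interval, without parameters.** The algorithm takes only $T$, $K$ and $m$ as input, and its regret bound holds on all sequences. Suppose that the experts exceed some rate $c$ by at most $B\ge1$ on the subintervals of some interval $I$, for one of the secondary losses. Then the learner exceeds that rate on $I$ by $\widetilde O(\sqrt{|I|}+B\sqrt{\log(2m)})$. Nothing is required outside $I$ or of the other losses.

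**Bandit feedback.** Run on estimated losses, the same algorithm has regret $\widetilde O(\sqrt{KT})$ and excess $\widetilde O(\sqrt{K|I|}+B)$ when $m$ is polynomial in $T$. These bounds hold with high probability against adaptive adversaries (Theorem 3).

### 1.2 Related work

Blum and Shao (2020) build on the low-switching algorithms of Kalai and Vempala (2005) and Geulen et al. (2010). They also prove that rules depending only on the experts' cumulative losses cannot improve their rate. Our rule depends on the learner's own history as well. Blum et al. (2018) ask when combining fair experts preserves fairness. General multi-objective methods, such as that of Lee et al. (2022), pay $\sqrt{T\log m}$ for $m$ objectives against a different benchmark. In our bound $\log m$ multiplies only $T^{2\alpha}$.

In learning with long-term constraints, Mannor et al. (2009) show that one cannot compete with a comparator that is feasible only over the whole horizon. Liakopoulos et al. (2019) consider comparators that are feasible over windows. The closest recent work is by Braverman et al. (2026), who study hard budgets for several resources and experts that pace their spending. They also control the learner's pacing, and they raise the costs of under-spending experts to obtain paced ones. We use a similar device in (3). Their learner can enforce a budget by stopping, whereas ours must follow an expert in every round.

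Our algorithm extends entropic follow-the-regularized-leader. Exponential potentials for constraint violation appear in Sinha and Vaze (2024). Here we put the exponential inside the maximization and multiply it by a function of the entropy that makes the product concave. Starting one copy at every round is a standard idea from adaptive regret (Hazan and Seshadhri, 2009). The bandit estimator and its concentration property are due to Kocák et al. (2014) and Neu (2015). Indexing experts by sign vectors is standard in lower bounds; see, for example, Ben-David et al. (2009).

## 2 Model

There are $K\ge2$ experts, $T\ge3$ rounds and $m\ge1$ secondary losses. In round $t$ the learner picks $p_t$ in the simplex $\Delta_K$ and draws an expert $h_t\sim p_t$. The adversary picks a primary loss $\ell_t\in[0,1]^K$ and secondary losses $\ell^1_t,\dots,\ell^m_t\in[0,1]^K$. These may depend on the past and on $p_t$, but not on the draw $h_t$.

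With full information the learner then sees all these vectors. With bandit feedback it sees only their $h_t$-th coordinates. Logarithms are natural, and squares of vectors are taken coordinatewise.

### 2.1 Regret notions

As in Blum and Shao (2020), the learner is charged its expected loss under $p_t$. The primary regret and the excess of loss $i$ on an interval $I\subseteq[T]$ are

$$\mathrm{Reg}=\sum_{t=1}^T p_t\cdot\ell_t-\min_h\sum_{t=1}^T\ell_{t,h},\qquad \mathrm{Exc}_i(I,c)=\sum_{t\in I}(p_t\cdot\ell^i_t-c).$$

### 2.2 Assumptions

A sequence of nonnegative vectors $(g_t)$ is **$(c,B)$-good on $I$** if $\sum_{t\in J}(g_{t,h}-c)\le B$ for every expert $h$ and every interval $J\subseteq I$.

**Assumption 1.** Every secondary loss is $(c,\delta T^\alpha)$-good on $[T]$.

For $m=1$ this is Assumption 2 of Blum and Shao. An algorithm **guarantees $(R,W)$** if, on every fixed sequence satisfying Assumption 1, it has $\mathbb E\,\mathrm{Reg}\le R$ and $\mathbb E\,\mathrm{Exc}_i([T],c)\le W$ for each $i$. We take $R,W\ge0$.

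We use goodness through a queue. Let $(g_t)$ be $(c,B)$-good on $I=[s,e]$. Put $Q_{s-1}=0$ and $Q_{t,h}=\max\{0,Q_{t-1,h}+g_{t,h}-c\}$. Then $Q_{t,h}$ is the largest sum of $g_{\tau,h}-c$ over a possibly empty suffix of $[s,t]$. Hence, for $t\in I$,

$$0\le Q_{t,h}\le B,\qquad g_{t,h}-c\le Q_{t,h}-Q_{t-1,h}.\tag{1}$$

## 3 Results with full information

### 3.1 Lower bound

**Theorem 1.** *Fix $c,\alpha\in(0,1)$, $\delta\in(0,1]$ and $\varepsilon\in(0,\alpha/2]$. Let $T$ be large enough, let $\log K\le T^{1-\alpha-\varepsilon}$, and let $m\ge1$ be arbitrary. If an algorithm guarantees $(R,W)$, then:*

*(a) if $R\le T^{\varepsilon/5}\sqrt{T\log K}$, then $W=\Omega(W^*)$;*

*(b) if $\log m\le T^{1-\alpha-\varepsilon}$, then $\max\{R,W\}=\Omega(W^*)$;*

*(c) in all cases, $\max\{R,W\}=\Omega\big(T^\alpha\sqrt{\log K\,\min\{\log(2m),T^{1-\alpha}\}}\big)$.*

*The constants and the threshold on $T$ depend only on $c,\alpha,\delta,\varepsilon$.*

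**Sketch of the proof.** The adversary secretly picks one secondary loss and a weight. It arranges that the primary loss plus the weighted secret loss has the same conditional mean for all experts, so the learner cannot influence this sum in expectation. The secret is revealed gradually, at times when the experts' cumulative secondary losses are far apart. This gives the best expert an advantage that grows with both $\log K$ and $\log m$.

The game has $\Theta(\log T)$ stages. After each stage a fair coin either ends the game or doubles the stakes, so all stages contribute comparably. Appendix A gives the full proof.

### 3.2 Algorithm

**Theorem 2.** *There are a universal constant $C$ and an algorithm, given only $T,K,m$, with the following properties on every loss sequence. First, $\mathrm{Reg}\le C\sqrt{T\log K}$. Second, for every $i$, every interval $I$, and all $c\in[0,1]$ and $B\ge1$ such that loss $i$ is $(c,B)$-good on $I$,*

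$$\mathrm{Exc}_i(I,c)\le C\sqrt{\log K\,\log T\,\min\{|I|+B^2\log(mT),\ B|I|\}}.$$

*In particular, the algorithm guarantees $(C\sqrt{T\log K},\,CW^*)$.*

Let $\Lambda=\max\{1,\log K\}$, let $H$ be the Shannon entropy, and put

$$G(p)=\sqrt{1+H(p)/\Lambda}\in[1,\sqrt2].$$

For $p$ with positive entries and $v$ with zero sum, $f'$ and $f''$ denote the derivatives of $u\mapsto f(p+uv)$ at $u=0$. Write $\chi^2=\sum_hv_h^2/p_h$. Then $H''=-\chi^2$, and $\|v\|_1\le\chi$ by Cauchy–Schwarz.

For $p,q\in\Delta_K$, a nonnegative vector $x$ and $\theta>0$, we have

$$(q-p)\cdot x\le \frac{\mathrm{KL}(p\|q)}{\theta}+\frac\theta2\,q\cdot x^2.\tag{2}$$

Indeed, the Gibbs variational inequality gives $-\theta p\cdot x\le \mathrm{KL}(p\|q)+\log\sum_hq_he^{-\theta x_h}$, and the logarithm is at most $-\theta q\cdot x+\theta^2q\cdot x^2/2$.

The algorithm represents each quantity that it wants to keep small by a sequence of functions on the simplex.

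**Definition.** A *monitor* is a sequence of functions $y_0,y_1,\dots$ that are continuous on $\Delta_K$ and twice continuously differentiable in its relative interior. The function $y_t$ must be known at the end of round $t$. We require $y_0\le1/2$ and, for all $t,p,v$:

- **(M1)** $\max y_t-\min y_t\le 1/2$;
- **(M2)** $y_t''+2(y_t')^2\le\chi^2/(8\Lambda)$;
- **(M3)** $y_t(p)-y_{t-1}(p)\le\min\{1,\ \mathrm{KL}(p\|p_t)/(48\Lambda)\}$.

> **Algorithm 1.** Input: $\eta>0$ and monitors $y^1,\dots,y^N$.
>
> In round $t$, play $p_t=\arg\max_{p\in\Delta_K}F_{t-1}(p)$, where
> $$F_t(p)=\sum_{\tau\le t}(p_\tau-p)\cdot\ell_\tau+\frac{H(p)}\eta+\frac1N\sum_{a=1}^NG(p)\,e^{y^a_t(p)}.$$

The next lemma says that the monitors stay logarithmically small and add only a constant to the usual regret bound.

**Lemma 1.** *Let the primary losses be arbitrary nonnegative vectors. Each $F_t$ is strictly concave, and its maximizer has positive entries. Put*

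$$\Phi=\frac\Lambda\eta+3+\frac\eta2\sum_{t=1}^Tp_t\cdot\ell_t^2,\qquad Y=\frac12+\log\Big(N\Big(\Phi+\sum_{t=1}^T\ell_{t,1}\Big)\Big).$$

*Then $\mathrm{Reg}\le\Phi$, and $y^a_t(p)\le Y$ for all $a,t,p$.*

*Proof.* Let $y$ satisfy (M1) and (M2), and put $E=Ge^y$. Differentiating $G^2=1+H/\Lambda$ twice gives $G''=-\chi^2/(2\Lambda G)-(G')^2/G$. Since $2G'y'-(G')^2/G\le G(y')^2$ and $G^2\le2$,

$$E''=e^y\big(G''+2G'y'+Gy''+G(y')^2\big)\le E\Big(-\frac{\chi^2}{2\Lambda G^2}+y''+2(y')^2\Big)\le-\frac{E\chi^2}{8\Lambda}.$$

So $E-\frac{\min E}{8\Lambda}H$ is concave. Also $\max E\le\sqrt{2e}\,\min E\le3\min E$ by (M1).

Write $E^a_t=Ge^{y^a_t}$, and set

$$\mu=\frac1\eta+\frac1N\sum_a\frac{\min E^a_{t-1}}{8\Lambda}.$$

Then $F_{t-1}-\mu H$ is concave. Thus $F_{t-1}$ is strictly concave. Its maximizer is interior because $H$ has infinite inward slope at the boundary. The Bregman divergence of $-H$ is $\mathrm{KL}$, so first-order optimality gives

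$$F_{t-1}(p)\le F_{t-1}(p_t)-\mu\,\mathrm{KL}(p\|p_t)\qquad\text{for all }p.$$

By (M3) and the inequality $e^x\le1+2x$ on $[0,1]$,

$$E^a_t(p)-E^a_{t-1}(p)\le E^a_{t-1}(p)\frac{\mathrm{KL}(p\|p_t)}{24\Lambda}\le\frac{\min E^a_{t-1}}{8\Lambda}\,\mathrm{KL}(p\|p_t).$$

Together with (2) for $\theta=\eta$, this gives $F_t(p)-F_{t-1}(p)\le\mu\,\mathrm{KL}(p\|p_t)+\frac\eta2p_t\cdot\ell_t^2$. Therefore

$$\max F_t\le\max F_{t-1}+\tfrac\eta2\,p_t\cdot\ell_t^2.$$

Since $\max F_0\le\Lambda/\eta+3$, we get $F_t\le\Phi$ for all $t$. At the vertex $\mathbf e_h$ this reads

$$\sum_{\tau\le t}(p_\tau\cdot\ell_\tau-\ell_{\tau,h})+\frac1N\sum_ae^{y^a_t(\mathbf e_h)}\le\Phi.$$

The regret bound follows. Taking $h=1$ gives $y^a_t(\mathbf e_1)\le Y-1/2$, and (M1) finishes the proof. ∎

**Loss monitors.** There is one for each starting time $s\in[T]$ and each width $b\in[T]$. Put

$$r=\frac{\log(mT)}{\log T}\ge1,\qquad \kappa=\frac1{2b\sqrt{r\Lambda}}.$$

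For each $i$, let $V^i_t=0$ for $t<s$. For $t\ge s$ let

$$V^i_{t,h}=\max\Big\{V^i_{t-1,h}+\ell^i_{t,h},\ \max_k\big(V^i_{t-1,k}+\ell^i_{t,k}\big)-b\Big\}.\tag{3}$$

The coordinates of $V^i_t$ lie within $b$ of each other, and $V^i_t-V^i_{t-1}\ge\ell^i_t$ for $t\ge s$. Define

$$z^i_t(p)=\kappa\Big(\sum_{\tau=s}^tp_\tau\cdot\ell^i_\tau-p\cdot V^i_t\Big)-24\Lambda\kappa^2\sum_{\tau=s}^tp_\tau\cdot(\ell^i_\tau)^2,\qquad y_t=\frac1r\log\Big(\frac1m\sum_{i=1}^me^{rz^i_t}\Big).$$

In particular $y_t=0$ for $t<s$.

**Lemma 2.** *Let the vectors $\ell^i_t$ be nonnegative with $p_t\cdot\ell^i_t\le1$. Then $(y_t)$ is a monitor. If loss $i$ is $(c,b)$-good on $I=[s,e]$ and $y_e\le Y$, then*

$$\mathrm{Exc}_i(I,c)\le b+2b\sqrt{r\Lambda}\,(Y+\log T)+\frac{12}b\sqrt{\frac\Lambda r}\,\sum_{t\in I}p_t\cdot(\ell^i_t)^2.$$

*Proof.* Each $z^i_t$ varies by at most $\kappa b\le1/2$ over the simplex. The map $(z^i)_i\mapsto y$ is monotone and commutes with adding a constant. This gives (M1).

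Each $z^i_t$ is affine, and $|(z^i_t)'|\le\kappa b\|v\|_1/2$ because $v$ has zero sum. With weights $\pi_i\propto e^{rz^i_t}$, we have $y'=\mathbb E_\pi z'$ and $y''=r\,\mathrm{Var}_\pi z'$. Hence

$$y''+2(y')^2\le2r\,\mathbb E_\pi(z')^2\le r\kappa^2b^2\chi^2/2=\chi^2/(8\Lambda),$$

which is (M2).

For $t\ge s$,

$$z^i_t(p)-z^i_{t-1}(p)\le\kappa(p_t-p)\cdot\ell^i_t-24\Lambda\kappa^2\,p_t\cdot(\ell^i_t)^2.$$

The right side is at most $\kappa\le1$. By (2) with $\theta=48\Lambda\kappa$, it is also at most $\mathrm{KL}(p\|p_t)/(48\Lambda)$. These bounds are uniform in $i$, so they pass to $y$ and give (M3).

Now let $Q$ be the queue (1) of loss $i$. We claim that $V^i_{t,h}\le c(t-s+1)+Q_{t,h}$ for $s-1\le t\le e$. This is clear for $t=s-1$. By induction and (1), the first entry of the maximum in (3) obeys the bound. The second is then at most $c(t-s+1)+\max_kQ_{t,k}-b\le c(t-s+1)$. This proves the claim, so $p\cdot V^i_e\le c|I|+b$ for every $p$.

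Finally, $z^i_e\le y_e+(\log m)/r\le Y+\log T$. Divide by $\kappa$ and rearrange. ∎

The parameter $r$ constrains $\kappa$ only through (M2), where it multiplies $b^2$. This is why $\log m$ will multiply $B^2$ and not $|I|$.

**Movement monitors.** These handle very large $m$. There is one for each $j\in[T]$. Let $q_0$ be uniform. Put $q_t=p_t$ if $\|p_t-q_{t-1}\|_1\ge1/j$, and $q_t=q_{t-1}$ otherwise. Define

$$S_t=\sum_{\tau\le t}\|q_\tau-q_{\tau-1}\|_1^2,\qquad D(p,q)=\sum_h\frac{(p_h-q_h)^2}{p_h+q_h},\qquad y_t(p)=\frac{S_t/4+D(p,q_t)}{192\Lambda}.$$

**Lemma 3.** *The sequence $(y_t)$ is a monitor. If $y_T\le Y$, then every sequence $g_t\in[0,1]^K$ that is $(c,B)$-good on $I$ satisfies*

$$\sum_{t\in I}(p_t\cdot g_t-c)\le\frac{|I|}j+B+768\,jB\Lambda Y.$$

*Proof.* We use the standard inequalities

$$\tfrac12\|p-q\|_1^2\le D(p,q)\le2,\qquad D(p,q)\le2\sum_h(\sqrt{p_h}-\sqrt{q_h})^2\le2\,\mathrm{KL}(p\|q).$$

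Condition (M1) is immediate. The $h$-th term of $D$ equals $p_h-3q_h+4q_h^2/(p_h+q_h)$. Its first derivative in $p_h$ lies in $[-3,1]$, and its second derivative is at most $8/p_h$. So $|D'|\le3\chi$ and $D''\le8\chi^2$, which gives (M2).

Condition (M3) needs checking only when $q_t=p_t$. In that case the triangle inequality gives $\|p_t-q_{t-1}\|_1^2/4\le D(p,q_{t-1})+D(p,p_t)$ for every $p$. Hence $y_t(p)-y_{t-1}(p)\le D(p,p_t)/(96\Lambda)$, and (M3) follows.

If $y_T\le Y$, then $S_T\le768\Lambda Y$. Every nonzero move of $q$ has length at least $1/j$, so $\sum_t\|q_t-q_{t-1}\|_1\le jS_T$. For $I=[s,e]$, inequality (1) and summation by parts give

$$\sum_{t\in I}(q_t\cdot g_t-c)\le q_e\cdot Q_e+\sum_{t=s}^{e-1}(q_t-q_{t+1})\cdot Q_t\le B+jBS_T.$$

Replacing $q_t$ by $p_t$ costs at most $1/j$ per round. ∎

*Proof of Theorem 2.* We may assume $\Lambda\le T$ and $B\le|I|$, since the corresponding bounds are trivial otherwise. Run Algorithm 1 with $\eta=\sqrt{2\Lambda/T}$ and all $N=T^2+T$ monitors. Lemma 1 gives $\mathrm{Reg}\le\Phi\le\sqrt{2\Lambda T}+3$ and $Y\le6\log T$.

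Apply Lemma 2 with $s=\min I$ and

$$b=\Big\lceil\max\Big\{B,\sqrt{|I|/\log(mT)}\Big\}\Big\rceil\in[T].$$

Since $r\log T=\log(mT)$,

$$\mathrm{Exc}_i(I,c)=O\Big(\sqrt{\Lambda\log T}\,\Big(b\sqrt{\log(mT)}+\frac{|I|}{b\sqrt{\log(mT)}}\Big)\Big)=O\Big(\sqrt{\Lambda\log T\,\big(|I|+B^2\log(mT)\big)}\Big).$$

It remains to prove the bound $O(\sqrt{B|I|\Lambda\log T})$. It is trivial if $B\Lambda\log T\ge|I|$. Otherwise it follows from Lemma 3 with $j=\lceil\sqrt{|I|/(B\Lambda\log T)}\rceil\in[T]$. ∎

## 4 Results with bandit feedback

In this section we bound the losses actually incurred. Fix $\rho\in(0,1)$, and put $\iota=\log(2KT^3/\rho)$ and $\eta=\sqrt{\iota/(KT)}$. For a loss vector $g_t$ and a parameter $\gamma>0$, the implicit-exploration estimate is

$$\hat g_{t,h}=\frac{g_{t,h}\,\mathbf 1\{h_t=h\}}{p_{t,h}+\gamma}.$$

> **Algorithm 2.** Run Algorithm 1 with the $T^2$ loss monitors on estimated losses. Use $\gamma=\eta$ for the primary loss. In each monitor of width $b$, use $\gamma=2\iota/b$ for the secondary losses.

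**Theorem 3.** *Let $r=\log(mT)/\log T$. For every adaptive adversary and each $i\in[m]$, the following hold with probability at least $1-\rho$. First,*

$$\sum_{t=1}^T\ell_{t,h_t}-\min_h\sum_{t=1}^T\ell_{t,h}=O(\sqrt{KT\iota}).$$

*Second, for all $I$, $c\in[0,1]$ and $B\ge1$ such that loss $i$ is $(c,B)$-good on $I$,*

$$\sum_{t\in I}(\ell^i_{t,h_t}-c)=O\Big(\iota^{3/2}\big(r^{1/4}\sqrt{K|I|}+r^{1/2}B\big)\Big).$$

The proof is in Appendix B. Running the algorithm with $\rho/m$ in place of $\rho$ covers all $i$ at once.

Suppose that $m$ is polynomial in $T$ and $K\le T$. Then $r=O(1)$, and with $\rho=1/T$ Algorithm 2 guarantees $\big(\widetilde O(\sqrt{KT}),\widetilde O(\sqrt{KT}+T^\alpha)\big)$. Every bandit algorithm has worst-case expected regret $\Omega(\sqrt{KT})$ (Auer et al., 2002), and Theorem 1(c) also applies to bandit algorithms. The optimal value of $\max\{R,W\}$ is therefore $\widetilde\Theta(\sqrt{KT}+T^\alpha)$.

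## 5 Discussion

We have determined, up to constants, the smallest excess compatible with optimal regret, for any number of secondary losses. For fixed $K$ and $\log m=T^\beta$ with $\beta\ge0$, its exponent in $T$ is $\min\{\max\{1/2,\alpha+\beta/2\},(1+\alpha)/2\}$. Our results concern the interval assumption. Under Blum and Shao's alternative Assumption 2′, their exponent for the larger of regret and excess is already tight.

Some questions remain. For $T^{1-\alpha-\varepsilon}<\log m<T^{1-\alpha}$, we determine the optimal $\max\{R,W\}$ only within a factor $\sqrt{\log T}$. With bandit feedback we have not optimized the logarithms, and we do not know whether the factor $r^{1/4}$ is needed. Finally, each round solves a concave program whose objective takes time polynomial in $K$, $T$ and $m$ to evaluate. Exponentially large families of losses would call for an oracle-efficient version.

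## Broader Impact

These results show that a decision maker can keep the optimal regret rate while limiting harm to many groups. The limits are relative to the experts. If the available experts treat a group badly, the theorems promise that group little.

## Appendix A. Proof of Theorem 1

Put $B=\delta T^\alpha$, which is at least $1$ for large $T$. Let $c_0=\min\{c,1-c\}$ and $n=\lfloor\log_2K\rfloor$. Label the experts by vectors $h\in\{\pm1\}^n$, using every label at least once.

We use Khintchine's inequality with the constant of Szarek (1976): for independent fair signs $\sigma_j$ and a real vector $a$,

$$\mathbb E\Big|\sum_ja_j\sigma_j\Big|\ge\|a\|_2/\sqrt2.$$

### A.1 Combining stages

A **$(\lambda,d,\Gamma)$-stage** has a fixed number of rounds and is defined on a finite probability space. It consists of vectors $x_t,g^1_t,\dots,g^d_t\in[-1,1]^K$ adapted to a filtration $(\mathcal F_t)$, a random index $i^*\in[d]$, and a fair bit $\zeta\in\{0,1\}$. We require:

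- **(S1)** for all $i,h$, the partial sums of $g^i_{t,h}$ lie in $[-B/2,B/2]$ and the total is $0$;
- **(S2)** $\mathbb E[x_t+2\lambda\zeta g^{i^*}_t\mid\mathcal F_{t-1}]=0$ for all $t$;
- **(S3)** the vector $X=\sum_tx_t$ satisfies $\mathbb E[X\mid\zeta]=0$ and $\mathbb E[\max_h(-X_h)\mid\zeta]\ge\lambda\Gamma$.

**Lemma 4.** *Suppose that $d^L\le m$ and that, for each $j\in[L]$, there is a $(2^{j-1}\lambda,d,\Gamma)$-stage of length at most $T/L$. Then every algorithm that guarantees $(R,W)$ satisfies*

$$W+R/\lambda\ge c_0L\Gamma/2.$$

*Proof.* Draw the $L$ stages independently and place them one after another. Index the secondary losses by $i=(i_1,\dots,i_L)\in[d]^L$. During stage $j$, let $g^i_t$ be that stage's vector with index $i_j$.

Let $J$ be the first stage with $\zeta_j=0$, or $L$ if there is none. Set all $x_t$ and $g^i_t$ to zero after stage $J$. The losses are

$$\ell_{t,h}=\tfrac12+c_0x_{t,h},\qquad \ell^i_{t,h}=c+c_0g^i_{t,h}.$$

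Any remaining secondary losses equal $c$. By (S1), every realization satisfies Assumption 1. The sequence is drawn independently of the learner, so we may average $p_t$ over the learner's randomness and treat it as a function of the earlier losses.

Put $i^*=(i_1^*,\dots,i_L^*)$ and $Z=2^L\lambda\prod_j\zeta_j$. Then $Z\ge0$ and $\mathbb EZ=\lambda$. Consider a round $t$ of stage $j$, and condition on all earlier stages and on this stage's $\mathcal F_{t-1}$. This fixes $p_t$.

If $J<j$, then $x_t=g_t^{i^*}=0$. Otherwise, averaging over the later stages replaces $Z$ by $2\cdot2^{j-1}\lambda\zeta_j$, and (S2) applies. In both cases $x_t+Zg^{i^*}_t$ has conditional mean zero. Applying the guarantee to each realization gives

$$0=\mathbb E\sum_tp_t\cdot(x_t+Zg^{i^*}_t)\le\mathbb E\min_h\sum_tx_{t,h}+\frac{R+\lambda W}{c_0}.$$

Given $J=j$, the stages remain independent. Compare with the expert that is best in stage $j$ alone. By (S3), its expected total in the earlier stages is zero, and its expected total in stage $j$ is at most $-2^{j-1}\lambda\Gamma$. Since $\Pr(J=j)\ge2^{-j}$,

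$$\mathbb E\min_h\sum_tx_{t,h}\le-L\lambda\Gamma/2.$$

Combining the two displays proves the lemma. ∎

### A.2 Two kinds of stage

**Lemma 5.** *For every $\lambda>0$ and integer $M\ge1$, there is a $(\lambda,\,2^{M-1},\,B\sqrt{nM}/6)$-stage of length at most $4B\max\{n,M\}\max\{1,\lambda\}$.*

*Proof.* The stage consists of $P=\max\{n,M\}$ pulses. Assign pulse $j$ a row $b(j)\in[n]$ and a column $a(j)\in[M]$. Choose both maps nondecreasing and onto, with fibres as equal in size as possible. One of the maps is injective. Therefore a row and a column share at most one pulse, and the product of their sizes is at most $2P^2/(nM)$.

*The hidden variables.* Draw independent fair signs $\omega,\sigma_1,\dots,\sigma_P$. Let $u_b$ be the majority of the $\sigma_j$ in row $b$, and let $\beta_a$ be their majority in column $a$. Break all ties by independent fair signs. If $u$ is the majority of $k$ signs that include $\sigma_j$, symmetry and Khintchine's inequality give

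$$\mathbb E[u\mid\sigma_j]=\theta_k\sigma_j,\qquad\text{where }\ \theta_k=\frac{\mathbb E|\sigma_1+\dots+\sigma_k|}k\ge\frac1{\sqrt{2k}}.\tag{4}$$

Index the secondary losses by the vectors $i\in\{\pm1\}^M$ with $i_M=1$. Set $i^*=(\beta_1,\dots,\beta_{M-1},1)$ and $\zeta=(1+\beta_M)/2$. Define

$$\mu_j^-=\mathbb E[2\zeta i^*_{a(j)}\mid\sigma_{<j}],\qquad \mu_j^+=\mathbb E[2\zeta i^*_{a(j)}\mid\sigma_{\le j}],\qquad \xi_j=\mu_j^+-\mu_j^-.$$

If $a(j)<M$, then $\zeta$ is independent of $(\sigma_{\le j},\beta_{a(j)})$, because column $M$ comes last. If $a(j)=M$, then $2\zeta i^*_M=1+\beta_M$. In both cases

$$\xi_j=\mathbb E[\beta_{a(j)}\mid\sigma_{\le j}]-\mathbb E[\beta_{a(j)}\mid\sigma_{<j}].\tag{5}$$

In particular, $\xi_j$ is an odd function of the signs in column $a(j)$.

*The losses.* Let $\tau=\lceil B\max\{1,\lambda\}\rceil$ and $\nu=B/(2\tau)$. Pulse $j$ has two halves of $\tau$ rounds each:

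| | $g^i_{t,h}$ | $x_{t,h}$ | $\mathcal F_{t-1}$ is generated by |
|---|---|---|---|
| first half | $\nu\omega\, i_{a(j)}h_{b(j)}$ | $-\lambda\nu\omega\,\mu_j^-h_{b(j)}$ | $\omega,\sigma_{<j}$ |
| second half | $-\nu\omega\, i_{a(j)}h_{b(j)}$ | $\lambda\nu\omega\,\mu_j^+h_{b(j)}$ | $\omega,\sigma_{\le j}$ |

All entries lie in $[-1,1]$, since $|\mu_j^\pm|\le2$. The length bound, (S1) and (S2) hold by construction. Moreover,

$$X_h=\frac{\lambda B}2\,\omega\sum_j\xi_jh_{b(j)},$$

and the independent sign $\omega$ gives $\mathbb E[X\mid\zeta]=0$.

*The best expert.* For $h=-\omega u$ we have $-X_h=\frac{\lambda B}2\sum_j\xi_ju_{b(j)}$. Flipping all $\sigma_j$ and all tie-breaking signs preserves this sum and flips $\zeta$. So its conditional mean given $\zeta$ equals its mean.

Let $k$ and $k'$ be the sizes of the row and the column of pulse $j$. They share only $\sigma_j$, so (4) and (5) give

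$$\mathbb E[\xi_ju_{b(j)}]=\theta_k\,\mathbb E[\xi_j\sigma_j]=\theta_k\theta_{k'}\ge\frac1{2\sqrt{kk'}}\ge\frac{\sqrt{nM}}{2\sqrt2\,P}.$$

Summing over $j$ and using $4\sqrt2\le6$ proves (S3). ∎

**Lemma 6.** *For positive integers $k,s$ with $0<\lambda\le k\le B/2$, there is a $(\lambda,\,1,\,nk\sqrt s/4)$-stage of length $2k^2ns$.*

*Proof.* Let $\zeta$ be independent of all losses, and use the natural filtration of the losses. For each $b\in[n]$, play $s$ independent blocks of $2k^2$ rounds.

In the first $k^2$ rounds of a block, run a simple random walk from $0$, frozen when it reaches $\pm k$. Let $g_{t,h}$ be $h_b$ times its increment, and let $x_t=0$. Call the final position $U$. In each of the remaining $k^2$ rounds, put $g_{t,h}=-h_bU/k^2$ and $x_t=-\lambda g_t$.

All entries lie in $[-1,1]$. Conditions (S1) and (S2) hold, and $\mathbb E[X\mid\zeta]=0$ by symmetry.

Let $U'$ be the position of the unfrozen walk after $k^2$ steps. Then

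$$|U|\ge\min\{|U'|,k\}\ge|U'|-\frac{(U')^2}{4k},$$

so $\mathbb E|U|\ge(1/\sqrt2-1/4)k$. The final positions $U_1,\dots,U_s$ belonging to one $b$ are independent and symmetric. Conditioning on their absolute values and applying Khintchine and Cauchy–Schwarz gives

$$\mathbb E|U_1+\dots+U_s|\ge\sqrt{s/2}\;\mathbb E|U|\ge k\sqrt s/4.$$

Finally, $\max_h(-X_h)$ is $\lambda$ times the sum of $n$ such absolute values. This proves (S3). ∎

### A.3 Choice of parameters

Note that $n=\Theta(\log K)$ and $n=O(T^{1-\alpha-\varepsilon})$. For (a) and (b), let $L=\lfloor(\varepsilon/5)\log_2T\rfloor$. Then $L=\Theta(\log T)$ and $2^L\le T^{\varepsilon/5}$. Let $M_0=1+\lfloor(\log_2m)/L\rfloor$, so that $2^{(M_0-1)L}\le m$ and $M_0L=\Omega(\log(mT))$.

*Case 1: $\log m\le T^{1-\alpha-\varepsilon}$.* Take $\lambda=T^{\varepsilon/5}$. All scales $2^{j-1}\lambda$ in Lemma 4 are then at most $T^{2\varepsilon/5}$.

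The stages of Lemma 5 with $M=M_0$ have length $O(T^{1-3\varepsilon/5})$, which is at most $T/L$ for large $T$. Hence

$$W+R/\lambda=\Omega\big(LB\sqrt{nM_0}\big)=\Omega\Big(T^\alpha\sqrt{\log K\,\log T\,\log(mT)}\Big).$$

Next use Lemma 6 with $k=\lceil T^{2\varepsilon/5}\rceil$ and $s=\lfloor T/(2k^2nL)\rfloor$. For large $T$ we have $k\le B/2$ and $s\ge1$. Hence

$$W+R/\lambda=\Omega\big(Lnk\sqrt s\big)=\Omega\big(\sqrt{T\log K\,\log T}\big).$$

Together these give $W+R/\lambda=\Omega(W^*)$, which proves (b). Under the hypothesis of (a), $R/\lambda\le\sqrt{T\log K}\le W^*/\sqrt{\log T}$. So (a) holds in this case.

*Case 2: $\log m>T^{1-\alpha-\varepsilon}$.* Take $\lambda=T^{-\varepsilon/5}$, so that all scales are at most $1$. Use Lemma 5 with $M=\min\{M_0,\lfloor T/(4BL)\rfloor\}$. For large $T$ we have $n\le T/(4BL)$, so each stage has length at most $T/L$. Thus

$$W+T^{\varepsilon/5}R=\Omega\Big(T^\alpha\sqrt{\log K\,\log T\,\min\{\log(mT),T^{1-\alpha}\}}\Big).$$

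Since $\varepsilon\le\alpha/2$, we have $T^{2\alpha}\log m\ge T^{1+\varepsilon}$. The right side is therefore $\Omega(W^*)$, and $W^*\ge T^{\varepsilon/2}\sqrt{T\log K}$. Under the hypothesis of (a), $T^{\varepsilon/5}R\le T^{-\varepsilon/10}W^*$. This completes (a).

For (c), apply Lemmas 4 and 5 with $L=1$, $\lambda=1$ and $M=\min\{1+\lfloor\log_2m\rfloor,\lfloor T/(4B)\rfloor\}$. They give $W+R=\Omega(B\sqrt{nM})$, as claimed. ∎

## Appendix B. Proof of Theorem 3

For any $g_t\in[0,1]^K$, the estimate with parameter $\gamma$ satisfies

$$p_t\cdot\hat g_t\le1,\qquad p_t\cdot\hat g_t^2\le\sum_h\hat g_{t,h},\qquad g_{t,h_t}=p_t\cdot\hat g_t+\gamma\sum_h\hat g_{t,h}.\tag{6}$$

In particular, Lemmas 1 and 2 apply to the estimated losses on every sample path.

**Concentration.** We include the argument of Neu (2015) in the form needed. With $u=\gamma g_{t,h}/p_{t,h}$,

$$\frac{\gamma g_{t,h}}{p_{t,h}+\gamma}\le\frac u{1+u}\le\log(1+u).$$

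So the mean of $e^{\gamma\hat g_{t,h}}$ over the draw of $h_t$ is at most $1+\gamma g_{t,h}\le e^{\gamma g_{t,h}}$. By Markov's inequality, for a fixed interval $J$ and expert $h$,

$$\sum_{t\in J}(\hat g_{t,h}-g_{t,h})\le\iota/\gamma\tag{7}$$

with probability at least $1-e^{-\iota}$.

Apply (7) to the primary loss with $J=[T]$ and all $h$. Apply it also to loss $i$ with all $b$, $h$ and $J$. These are at most $2KT^3$ events, so they all hold with probability at least $1-\rho$. Assume from now on that they do. No concentration is needed for the other secondary losses.

**Primary loss.** Let $\Sigma=\sum_{t,h}\hat\ell_{t,h}$. By (7), $\Sigma\le K(T+\iota/\eta)$. By (6), $\Phi\le\Lambda/\eta+3+\eta\Sigma/2$. Lemma 1, (6) and (7) give, for every $h$,

$$\sum_t(\ell_{t,h_t}-\ell_{t,h})\le\Phi+\eta\Sigma+\iota/\eta=O\big(\sqrt{KT\iota}+K\iota\big).$$

This is $O(\sqrt{KT\iota})$ if $K\iota\le T$. Otherwise the trivial bound $T$ suffices. Also $\Phi+\sum_t\hat\ell_{t,1}=O(KT\iota)$, so $Y=O(\iota)$ in Lemma 1.

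**Secondary loss.** Let loss $i$ be $(c,B)$-good on $I$, and put

$$b=\big\lceil2B+r^{-1/4}\sqrt{K|I|}\big\rceil.$$

If $b>|I|$, the trivial bound $|I|$ suffices. Otherwise $b\in[T]$, and we consider the monitor with this width and $s=\min I$. Its estimates use $\gamma=2\iota/b$, so the right side of (7) is $b/2$. The estimated loss $i$ is therefore $(c,b)$-good on $I$, and

$$\sum_{t\in I}\sum_h\hat\ell^i_{t,h}\le K(|I|+b/2)\le2K|I|.$$

Lemma 2 and (6), together with $\Lambda\le\iota$ and $Y+\log T=O(\iota)$, now give

$$\sum_{t\in I}(\ell^i_{t,h_t}-c)\le b+2b\sqrt{r\Lambda}\,(Y+\log T)+\frac{12\sqrt\Lambda+2\iota}b\cdot2K|I|=O\Big(\iota^{3/2}\Big(b\sqrt r+\frac{K|I|}b\Big)\Big).$$

Substituting the value of $b$ completes the proof. ∎
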